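# A Short Convergence Proof for Regularized Stochastic Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained convergence proof is given for Yakowitz's regularized stochastic decomposition algorithm with cut dropping. The setting is the original one: a two-stage stochastic linear program with a compact first-stage feasible set, a bounded random right-hand side, and a nonempty compact second-stage dual feasible set. With probability 1, the optimality gap of the incumbent is at most a constant multiple of the step length plus a vanishing error. If reestimation breaks ties consistently, a single merit function shows that the whole sequence of steps tends to zero, so that every accumulation point of the incumbents is optimal. The original proof uses a consequence of such consistency without assuming it, and an example shows that the algorithm can fail when ties are broken arbitrarily.

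**Keywords:** stochastic programming, stochastic decomposition, proximal bundle methods, merit functions

## Introduction

The stochastic decomposition (SD) method of Higle and Sen [5] builds cutting planes from a growing sample and solves one subproblem per iteration. Yakowitz [13] and Higle and Sen [6] added a quadratic term to its master program so that only a bounded number of cuts need be kept. The main result of [13] is that, with probability 1, this regularized method (RSD) has an identifiable subsequence of incumbents whose accumulation points are all optimal. The aim here is a simpler proof.

The proof in [13] has two parts. Its Lemma 3 finds a subsequence on which the steps vanish. When the incumbent changes infinitely often, this rests on an averaging lemma from [5]. Otherwise it rests on a long estimate for the dual of the master program, credited to Sen and patterned on Kiwiel [7]. Its Theorem 1 then proves optimality along such a subsequence, using a consistency theorem from [5] and limits of cut slopes and multipliers. Sen and Liu [12] later gave a stronger convergence statement for their version of SD, and Liu and Sen [10] obtained rates for quadratic problems. No priority is claimed here for results about the whole sequence of incumbents.

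Two observations replace this machinery. First, a new dual vertex can be discovered only finitely often, and counting the discoveries gives the required consistency in a few lines. Second, one merit function decreases, up to a vanishing error, whether the candidate is accepted or rejected. Examining it near its upper limit shows that all the steps tend to zero. There is no division into finitely and infinitely many incumbents, no dual master program, and no limit of multipliers. The only outside results used are linear programming duality, the Karush–Kuhn–Tucker conditions, and the strong law of large numbers.

Several ingredients have precedents. The limit of the approximate recourse functions is considered in [5]. The counting argument parallels the conversion of mistake bounds into error bounds in learning theory [9]. Inequality (6) below is the aggregate linearization of bundle methods [1, 7]. Its effect on the master value is central to the deterministic analyses in [2, 3], and a deterministic form of (11) appears in Lin and Zhang [8, Lemma 4.1]. Those analyses count accepted and rejected steps separately. Merit functions that combine the objective with the value of a regularized subproblem are used in stochastic approximation by Ruszczyński [11] and by Ghadimi, Ruszczyński and Wang [4].

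One qualification is necessary. The algorithm in [13] does not say how ties are resolved when a cut is reestimated. Theorem 1 of [13] is proved here for arbitrary ties. Lemma 3 and Corollary 1 of [13] are false for arbitrary ties, and are proved here under the convention that a repeated maximization returns the same answer.

Sections 1 and 2 describe the algorithm, and Section 3 contains the complete proof. Section 4 relates the convention on ties to the argument of [13]. The counterexample is in Appendix A.

## 1. The RSD method

The problem is

$$
(\mathbf P)\qquad f^*=\min_{x\in \mathbf X} f(x),\qquad f(x)=cx+E[Q(x,\tilde\omega)],
$$

where $Q(x,\omega)=\min\{qy: Wy=\omega-Tx,\ y\ge 0\}$. The assumptions are those of [13]. The set $\mathbf X\subseteq\mathbf R^{n_1}$ is a nonempty compact polyhedron, $\tilde\omega$ takes values in a compact set $\Omega$, and $\Pi=\{\pi:\pi W\le q\}$ is nonempty and compact. If $\mathbf V$ is the finite set of vertices of $\Pi$, duality gives

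$$
Q(x,\omega)=\max_{\pi\in\mathbf V}\pi(\omega-Tx).
$$

Iteration $k$ starts with an incumbent $x_{k-1}$ and a candidate $z_k$. It draws an observation $\omega_k$, finds a vertex attaining $Q(z_k,\omega_k)$, and adds it to the set $\mathbf V^{k-1}$ of known vertices to form $\mathbf V^k$. A cut *built at $y$ in iteration $k$* is an affine function

$$
x\mapsto cx+\frac1k\sum_{t=1}^k\pi_t(\omega_t-Tx),\qquad 
\pi_t\in\operatorname{argmax}\{\pi(\omega_t-Ty):\pi\in\mathbf V^k\}. \tag{1}
$$

The new cut $f_k^k$ is built at $z_k$. With $\pi_k^k$ denoting its vertex for $t=k$, each older cut is updated by

$$
f_k^j(x)=\frac{k-1}{k}f_{k-1}^j(x)+\frac1k\left[cx+\pi_k^k(\omega_k-Tx)\right]. \tag{2}
$$

The *incumbent cut* has index $\gamma_{k-1}$, the iteration in which $x_{k-1}$ was accepted. Let $\tau$ be a positive integer. The incumbent cut is *reestimated*, that is, built again at $x_{k-1}$, if

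$$
f_k^k(x_{k-1})>f_k^{\gamma_{k-1}}(x_{k-1})\quad\text{or it was last built in iteration }k-\tau. \tag{3}
$$

Once the new incumbent $x_k$ and the set $\mathbf J^k$ of retained cuts are known, the step $d_k$ solves

$$
(\mathbf M^k)\qquad \min\Big\{\tfrac12\|d\|^2+\max_{j\in\mathbf J^k}f_k^j(x_k+d):\ x_k+d\in\mathbf X\Big\}.
$$

We put $z_{k+1}=x_k+d_k$ and $\nu_k=\max_{j\in\mathbf J^k}f_k^j(z_{k+1})$. For a fixed $\mu\in(0,1)$, the candidate $z_k$ is accepted as the incumbent $x_k$ if

$$
f_k^k(z_k)-f_k^{\gamma_{k-1}}(x_{k-1})<\mu\left(\nu_{k-1}-f_{k-1}^{\gamma_{k-1}}(x_{k-1})\right). \tag{4}
$$

## 2. Cut dropping and the RSD algorithm

Let $\lambda_k^j$, $j\in\mathbf J^k$, be Karush–Kuhn–Tucker multipliers for the cuts in $(\mathbf M^k)$, and let $\hat{\mathbf J}^k=\{j:\lambda_k^j>0\}$. The retained cuts are

$$
\mathbf J^k=\hat{\mathbf J}^{k-1}\cup\{\gamma_k,k\}. \tag{5}
$$

Choosing at most $n_1+1$ positive multipliers limits the master program to $n_1+3$ cuts. The proof allows any choice of multipliers.

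**Algorithm RSD** [13].

*Step 0.* Choose $x_0\in\mathbf X$. Set $k=0$, $z_1=x_0$, $\gamma_0=0$, $\mathbf J^0=\{0\}$, $\mathbf V^0=\hat{\mathbf J}^0=\emptyset$ and $\nu_0=0$. Regard $f_0^0\equiv0$ as built in iteration 0.

*Step 1.* Increase $k$ by one. Draw $\omega_k$ from the distribution of $\tilde\omega$, independently of the past.

*Step 2.* Solve the subproblem at $(z_k,\omega_k)$ and form $\mathbf V^k$.

*Step 3.* Build $f_k^k$ at $z_k$, and update the cuts in $\mathbf J^{k-1}$ by (2).

*Step 4.* Reestimate the incumbent cut if (3) holds.

*Step 5.* If (4) holds, set $(x_k,\gamma_k)=(z_k,k)$. Otherwise set $(x_k,\gamma_k)=(x_{k-1},\gamma_{k-1})$. Form $\mathbf J^k$ by (5).

*Step 6.* Solve $(\mathbf M^k)$ to obtain $d_k$, $z_{k+1}$, $\nu_k$ and $\hat{\mathbf J}^k$. Go to Step 1.

In [13], $x_0$ solves the mean value problem, but any starting point will do. The values $f_0^0$ and $\nu_0$ only start the recursion, and (2) gives $f_0^0$ weight zero. From now on $f_k^j$ denotes the cut as it stands after Step 4. Choices left open by the algorithm are made by measurable rules that do not use future observations.

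The following convention on ties is assumed only where stated.

**(T)** *If the maximization in (1) is repeated with the same $t$, the same point $y$ and the same set of vertices, it returns the same vertex.*

Taking the earliest discovered maximizer, for example, satisfies (T).

## 3. Convergence analysis

Let $D$ be the diameter of $\mathbf X$, let $L=\max_{\pi\in\mathbf V}\|c-\pi T\|$, and let $B$ bound $|cx+\pi(\omega-Tx)|$ on $\mathbf X\times\Omega\times\mathbf V$. For nonempty $S\subseteq\mathbf V$ define

$$
h_S(x,\omega)=cx+\max_{\pi\in S}\pi(\omega-Tx),\qquad F_S(x)=E[h_S(x,\tilde\omega)].
$$

Then $F_S\le F_{\mathbf V}=f$. These functions and all cuts are $L$-Lipschitz in $x$ and are bounded in absolute value by $B$ on $\mathbf X$.

The sets $\mathbf V^k$ increase, so for all large $k$ they equal a (random) set $U$. We compare the cuts with

$$
g=F_U,\qquad g_k=\frac1k\sum_{t=1}^k h_U(\cdot,\omega_t),
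$$

and write $g^*=\min_{\mathbf X}g\le f^*$. The first lemma contains all the probability that is needed.

**LEMMA 1.** *With probability 1, $g_k\to g$ uniformly on $\mathbf X$, and $f(z_k)-g(z_k)\to0$.*

*Proof.* Fix $S$. By the strong law, the sample means of $h_S$ almost surely converge to $F_S$ on a countable dense subset of $\mathbf X$. They share a Lipschitz constant and $\mathbf X$ is compact, so the convergence is uniform. There are finitely many sets $S$, so this holds for all of them at once, and hence for $U$.

For $k\ge2$ let $r_k=h_{\mathbf V}(z_k,\omega_k)-h_{\mathbf V^{k-1}}(z_k,\omega_k)$. Then $0\le r_k\le2B$, and $r_k=0$ unless iteration $k$ discovers a new vertex. Since $\omega_k$ is independent of $(z_k,\mathbf V^{k-1})$,

$$
E\sum_{k\ge2}\big[f(z_k)-F_{\mathbf V^{k-1}}(z_k)\big]=E\sum_{k\ge2}r_k\le2B|\mathbf V|.
$$

The series on the left has nonnegative terms, so it converges almost surely. Its terms eventually equal $f(z_k)-g(z_k)$. □

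Fix a sample path on which the conclusions of Lemma 1 hold. The rest of the argument is deterministic. The symbol $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly in $x\in\mathbf X$ and in the cut index. The next lemma says that the cuts behave asymptotically like exact cuts for $g$.

**LEMMA 2.**

*(a) $f_k^j\le g+o(1)$ on $\mathbf X$ for $j\in\mathbf J^k$.*

*(b) $f_k^k(z_k)=g(z_k)+o(1)$ and $f_k^{\gamma_{k-1}}(x_{k-1})=g(x_{k-1})+o(1)$. Consequently $f_k^{\gamma_k}(x_k)=g(x_k)+o(1)$.*

*(c) Under (T), $f_k^j=f_{k-1}^j+o(1)$ on $\mathbf X$ for $j\in\mathbf J^{k-1}$.*

*Proof.* Every cut $f_k^j$ is an average of $k$ terms $cx+\pi_t(\omega_t-Tx)$ with $\pi_t\in U$. Thus $f_k^j\le g_k$, which gives (a).

Let $k$ be so large that $\mathbf V^{k-\tau}=U$. Then $f_k^k(z_k)=g_k(z_k)$. The incumbent cut entering Step 4 was last built at $x_{k-1}$ in an iteration $i\ge k-\tau$, so its first $i$ vertices are maximizers over $U$ at that point. Its value there is therefore within $2B\tau/k$ of $g_k(x_{k-1})$, and reestimation makes the two equal. This gives (b).

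The update (2) changes a cut by at most $2B/k$. Under (T), reestimation reproduces the first $i$ vertices, so it causes a further change of at most $2B\tau/k$. This gives (c). □

The optimality conditions of the master program enter through a single inequality.

**LEMMA 3.** *For every $x\in\mathbf X$,*

$$
\max_{j\in\hat{\mathbf J}^k}f_k^j(x)\ge\nu_k-\langle d_k,x-z_{k+1}\rangle. \tag{6}
$$

*Moreover,*

$$
\|d_k\|^2-o(1)\le g(x_k)-\nu_k\le L\|d_k\|+o(1), \tag{7}
$$

$$
g(x_k)-g^*\le(L+D)\|d_k\|+o(1). \tag{8}
$$

*Proof.* Let $\ell=\sum_j\lambda_k^jf_k^j$. The Karush–Kuhn–Tucker conditions say that $\ell$ is a convex combination of the cuts in $\hat{\mathbf J}^k$, that $\ell(z_{k+1})=\nu_k$, and that $\langle\nabla\ell+d_k,x-z_{k+1}\rangle\ge0$ on $\mathbf X$. Since $\ell$ is affine, (6) follows.

By Lemma 2(a), the left side of (6) is at most $g(x)+o(1)$. Taking $x=x_k$ gives the first inequality in (7). The second follows from Lemma 2(b), because $\nu_k\ge f_k^{\gamma_k}(z_{k+1})\ge f_k^{\gamma_k}(x_k)-L\|d_k\|$. Taking $x$ to be a minimizer of $g$ gives $\nu_k\le g^*+D\|d_k\|+o(1)$, which with (7) yields (8). □

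We can now show that the steps vanish.

**LEMMA 4.** *Under (T), $d_k\to\mathbf 0$.*

*Proof.* Put $s_k=x_{k+1}-x_k$ and $e_k=d_{k+1}-d_k$, so that $z_{k+2}-z_{k+1}=s_k+e_k$. By Lemma 2(b), test (4) in iteration $k+1$ reads

$$
g(z_{k+1})<g(x_k)-\mu\,(g(x_k)-\nu_k)+o(1).
$$

Hence (7) gives

$$
\text{if $z_{k+1}$ is accepted:}\quad s_k=d_k,\quad g(x_k)-g(z_{k+1})\ge\mu\|d_k\|^2-o(1); \tag{9a}
$$

$$
\text{if $z_{k+1}$ is rejected:}\quad s_k=\mathbf 0,\quad g(z_{k+1})-\nu_k\ge(1-\mu)\|d_k\|^2-o(1). \tag{9b}
$$

In both cases $\langle d_k,s_k\rangle=\|s_k\|^2$ and

$$
g(x_{k+1})-g(x_k)\le-\mu\|s_k\|^2+o(1). \tag{10}
$$

The cuts in $\hat{\mathbf J}^k$ are retained in $(\mathbf M^{k+1})$. Lemma 2(c) and (6) at $x=z_{k+2}$ therefore give

$$
\nu_{k+1}-\nu_k\ge-\|s_k\|^2-\langle d_k,e_k\rangle-o(1). \tag{11}
$$

Define the merit function

$$
\Phi_k=\frac2\mu\big(g(x_k)-g^*\big)-\Big(\nu_k+\tfrac12\|d_k\|^2-g^*\Big).
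$$

It is the sum of $g(x_k)-\nu_k-\frac12\|d_k\|^2$ and the nonnegative quantity $(2/\mu-1)(g(x_k)-g^*)$. By (7) and (8), there is a constant $C$ with

$$
\tfrac12\|d_k\|^2-o(1)\le\Phi_k\le C\|d_k\|+o(1). \tag{12}
$$

By (10) and (11),

$$
\begin{aligned}
\Phi_{k+1}-\Phi_k&=\frac2\mu\big(g(x_{k+1})-g(x_k)\big)-(\nu_{k+1}-\nu_k)-\langle d_k,e_k\rangle-\tfrac12\|e_k\|^2\\
&\le-\|s_k\|^2-\tfrac12\|e_k\|^2+o(1).
\end{aligned} \tag{13}
$$

Let $\bar\Phi=\limsup\Phi_k$, which is finite since $\|d_k\|\le D$. Choose an infinite index set $\mathbf K$ along which $\Phi_{k+1}\to\bar\Phi$. Since $\Phi_k\le\bar\Phi+o(1)$, the inequality in (13) forces

$$
s_k\to\mathbf 0,\qquad e_k\to\mathbf 0,\qquad\Phi_k\to\bar\Phi\qquad\text{along }\mathbf K.
$$

The equality in (13) then gives $\nu_{k+1}-\nu_k\to0$ along $\mathbf K$. The new cut also belongs to $(\mathbf M^{k+1})$, so

$$
\nu_{k+1}\ge f_{k+1}^{k+1}(z_{k+2})\ge g(z_{k+1})-L\|s_k+e_k\|-o(1).
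$$

Thus $g(z_{k+1})-\nu_k\le o(1)$ along $\mathbf K$. It follows that $d_k\to\mathbf 0$ along $\mathbf K$, by (9b) at rejections and because $d_k=s_k$ at acceptances. The upper bound in (12) now gives $\bar\Phi\le0$, and the lower bound gives $d_k\to\mathbf 0$ along the whole sequence. □

**THEOREM 1.** *Under the assumptions of Section 1, the following hold with probability 1.*

*(a) However ties are broken,*

$$
f(x_k)-f^*\le(3L+D)\|d_k\|+o(1).
$$

*In particular, if $x_k\to x_\infty$ and $d_k\to\mathbf 0$ along any index set, then $x_\infty$ solves $(\mathbf P)$.*

*(b) Under (T), $d_k\to\mathbf 0$, $f(x_k)\to f^*$, and every accumulation point of $\{x_k\}$ solves $(\mathbf P)$.*

*Proof.* By Lemma 1, $f(z_{k+1})=g(z_{k+1})+o(1)$. Both functions are $L$-Lipschitz, so $f(x_k)\le g(x_k)+2L\|d_k\|+o(1)$. Now (8) and $g^*\le f^*$ give the bound in (a). The remaining statements follow from the continuity of $f$ and Lemma 4. □

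Part (a) contains Theorem 1 of [13], and part (b) strengthens its Lemma 3. Although (b) makes it unnecessary to identify a subsequence, the one used in [13] is easily recovered. Given $\delta_0>0$ and $0<\mu_2\le\mu_1<1$, let

$$
\delta_k=\begin{cases}\mu_1\delta_{k-1},&\text{if }\|d_k\|<\mu_2\delta_{k-1},\\ \min\{\delta_{k-1},\|d_k\|\},&\text{otherwise,}\end{cases}
\qquad\mathbf K'=\{k:\|d_k\|\le\delta_{k-1}\}.
$$

**COROLLARY 1.** *Under the assumptions of Section 1 and (T), with probability 1 the set $\mathbf K'$ is infinite and every accumulation point of $\{x_k\}_{k\in\mathbf K'}$ solves $(\mathbf P)$.*

*Proof.* The sequence $\delta_k$ is positive and nonincreasing, and it changes only at indices in $\mathbf K'$. Since $\liminf\|d_k\|=0$, a positive limit would require it to be multiplied by $\mu_1$ infinitely often, which is impossible. Hence $\delta_k\to0$. Thus $\mathbf K'$ is infinite, $d_k\to\mathbf 0$ along $\mathbf K'$, and Theorem 1(a) applies. □

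## 4. The role of ties

Convention (T) entered only through Lemma 2(c), and the proof of Corollary 1 needed only $\liminf\|d_k\|=0$ from Lemma 4. The two cases considered in [13] can therefore be recovered under exactly the premises used there.

If candidates are accepted infinitely often, no convention is needed. Inequality (9a) does not use (T), and $g(x_k)$ is unchanged at a rejection. If $\liminf\|d_k\|$ were positive, $g(x_k)$ would tend to $-\infty$, which is impossible.

If the incumbent is eventually fixed, the proof in [13] asserts, just before its equation (26), that the change in the slope of the incumbent cut tends to zero even under reestimation. Together with Lemma 2(b), that assertion gives Lemma 2(c) for the incumbent cut. The other cuts need no convention. Lemma 4 therefore applies whenever the assertion holds.

The assertion does not follow from the assumptions on $(\mathbf P)$ alone. In Appendix A it fails with positive probability, and Lemma 3 and Corollary 1 of [13] fail with it. Some restriction on the choices left open in the algorithm is thus unavoidable.

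## 5. Summary

After the last dual vertex has been found, RSD with consistent ties acts as a proximal bundle method with vanishing errors for a fixed minorant $g$ of the objective. The merit function $\Phi_k$ shows that the steps vanish and that $g(x_k)\to g^*$. Counting vertex discoveries shows that $g$ and $f$ agree asymptotically at the candidates. Under the assumptions of Section 1, these two facts prove that almost surely every accumulation point of the incumbents is optimal.

## Appendix A. Failure with arbitrary ties

Let $x=(u,v)\in\mathbf X=[-1,1]^2$ and $cx=v$. Let $\omega=(0,0,\xi)$, where $\xi=\pm3$ with equal probabilities, and choose $T$ so that $\omega-Tx=(u,2v,\xi)$. Take

$$
\Pi=\{\pi\in\mathbf R^3:|\pi_1|\le1,\ |\pi_2|+|\pi_3|\le1\}.
$$

Then $Q(x,\omega)=|u|+\max\{2|v|,|\xi|\}$, and $f(x)=|u|+v+3$ on $\mathbf X$. The mean value problem minimizes $|u|+v+2|v|$, so the starting point prescribed in [13] is $x_0=(0,0)$. The only solution of $(\mathbf P)$ is $(0,-1)$.

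Take $\tau=1$ and put $\sigma_k=(-1)^{k+1}$. Consider the event $\xi_1=\xi_2=3$, $\xi_3=\xi_4=-3$, which has probability $1/16$. We show by induction that on this event the algorithm may produce

$$
x_k=x_0,\qquad z_{k+1}=(\sigma_{k+1},-1),\qquad\nu_k=1,\qquad\hat{\mathbf J}^k=\{0\}\qquad(k\ge1).
$$

In iteration $k$, the vertex $(\sigma_k,0,\operatorname{sign}\xi_t)$ is optimal for $\omega_t$ both at $z_k$ and at $x_0$. Let Step 2 return this vertex for $t=k$. The choice of the first four observations ensures that $\mathbf V^k$ contains these vertices for all $t\le k$. Use them for both the new cut and the reestimated incumbent cut, so that

$$
f_k^k(x)=f_k^0(x)=\sigma_ku+v+3.
$$

The left side of (4) is zero and its right side is nonpositive, so the candidate is rejected and $\mathbf J^k=\{0,k\}$. The master program gives $d_k=(-\sigma_k,-1)$ and $\nu_k=1$. Its two cuts coincide, so the whole multiplier may be placed on the incumbent cut. This completes the induction.

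Thus $\|d_k\|=\sqrt2$ for every $k\ge 1$, and no subsequence of steps tends to zero. If $\delta_0\ge\sqrt2$, then $\delta_k\ge\sqrt2$ for all $k$, so $\mathbf K'$ contains every index. The only accumulation point of $\{x_k\}_{k\in\mathbf K'}$ is the nonoptimal point $x_0$.

## References

1. R. Correa and C. Lemaréchal, "Convergence of some algorithms for convex minimization," Math. Prog. vol. 62 pp. 261–275, 1993.
2. M. Díaz and B. Grimmer, "Optimal convergence rates for the proximal bundle method," arXiv:2105.07874, 2021.
3. Y. Du and A. Ruszczyński, "Rate of convergence of the bundle method," arXiv:1609.00842, 2016.
4. S. Ghadimi, A. Ruszczyński and M. Wang, "A single timescale stochastic approximation method for nested stochastic optimization," SIAM J. Optim. vol. 30 pp. 960–979, 2020.
5. J.L. Higle and S. Sen, "Stochastic decomposition: An algorithm for two-stage linear programs with recourse," Math. Oper. Res. vol. 16 pp. 650–669, 1991.
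6. J.L. Higle and S. Sen, "Finite master programs in regularized stochastic decomposition," Math. Prog. vol. 67 pp. 143–168, 1994.
7. K.C. Kiwiel, Methods of Descent for Nondifferentiable Optimization, Lecture Notes in Mathematics no. 1133, Springer-Verlag: Berlin, 1985.
8. Z. Lin and Z. Zhang, "Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration," arXiv:2609.11480, 2026.
9. N. Littlestone, "From on-line to batch learning," in Proceedings of the Second Annual Workshop on Computational Learning Theory, pp. 269–284, 1989.
10. J. Liu and S. Sen, "Asymptotic results of stochastic decomposition for two-stage stochastic quadratic programming," SIAM J. Optim. vol. 30 pp. 823–852, 2020.
11. A. Ruszczyński, "A linearization method for nonsmooth stochastic programming problems," Math. Oper. Res. vol. 12 pp. 32–49, 1987.
12. S. Sen and Y. Liu, "Mitigating uncertainty via compromise decisions in two-stage stochastic linear programming: Variance reduction," Oper. Res. vol. 64 pp. 1422–1437, 2016.
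13. D.S. Yakowitz, "A regularized stochastic decomposition algorithm for two-stage stochastic linear programs," Comput. Optim. Appl. vol. 3 pp. 59–81, 1994.
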